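# Inference for multivariate mixtures over a polytope with an unknown symmetric component

Claude

*Autonomous unpublished manuscript*

Consider a location mixture in $\mathbb R^d$, $d\ge2$, whose component distribution is unknown and only assumed to be centrally symmetric. We allow any mixing distribution whose support has a polytope as its convex hull and which has an atom, or Dirichlet-type behaviour, at each vertex. The class of such distributions on a given polytope is identifiable if and only if the polytope has no nontrivial symmetric Minkowski summand. When this holds and every vertex is an atom, one estimator, which needs only a bound on the support, recovers the whole mixing distribution in the 1-Wasserstein distance. Its rate is $\log\log n/\log n$ for every symmetric component, and $n^{-1/(2\beta+d)}$ when the characteristic function of the component has exact order $(1+|t|)^{-\beta}$. For full-dimensional polytopes these rates are optimal for normal and generalized Laplace components, respectively, even if the component and the polytope are known.

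Keywords and phrases: Deconvolution, E-distance, Identifiability, Minkowski summand, Multivariate symmetry, Wasserstein distance.

## 1. INTRODUCTION

Location mixtures describe populations whose members differ by a latent shift. When the component distribution is known, there is a detailed theory of how accurately the distribution of the shifts can be estimated [7, 20, 23]. In practice the component is seldom known, and two structural assumptions have been used in place of that knowledge.

The first is independence between coordinates, studied for finite mixtures in [1, 14]. Gassiat, Le Corff and Lehéricy [12] showed that a light-tailed signal with two suitably dependent blocks can be separated from unknown noise with independent blocks; see also [5]. The rates in [12] are logarithmic whatever the noise. That paper asks whether noise-dependent minimax rates can be recovered by restricting the class of unknown noises.

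The second assumption is symmetry. In the model

$$G(x)=\sum_{j=1}^m\lambda_jF(x-\mu_j),\qquad x\in\mathbb R^d, \tag{1}$$

the unknown distribution $F$ is symmetric about the origin. For $d=1$, identifiability with $m\le3$ and estimation were studied in [3, 4, 16]. Ge, Guo, Wang and Zhang [13] treated $d\ge2$ and $m=2$ by an E-distance method. They left $m\ge3$ open and called for conditions that are necessary as well as sufficient. Delaigle and Hall [8] allowed a general univariate mixing distribution and estimated it from the phase of its characteristic function, assuming an indecomposability condition that excludes symmetric convolution factors. Hayes [15] had shown that a finite lattice signal without symmetric factors is determined by its phase.

In this article we replace the $m$ locations by a distribution $P$:

$$G=P*F. \tag{2}$$

We assume that the convex hull of the support of $P$ is a polytope and that $P$ behaves regularly at the vertices. Elsewhere $P$ is arbitrary. This covers finite mixtures with any number of components, and admixtures of finitely many pure types. There are two main results.

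First, identifiability is decided by the shape of the polytope alone. It holds for all such $P$ exactly when the polytope has no symmetric Minkowski summand, which for a polygon means that no two sides are parallel. The absence of symmetric factors is thus a conclusion and need not be assumed. There is no univariate analogue, since every interval is symmetric.

Second, if the polytope has no symmetric summand and its vertices are atoms, then the phase determines $P$ as stably as the full characteristic function does, in the sense of a smoothing inequality (Theorem 3.2). For full-dimensional polytopes and normal or generalized Laplace components, the resulting estimator attains the minimax rates of the problem with known $F$, without logarithmic loss. This answers the question of [12] for this class of signals and symmetric noise.

Several ingredients have antecedents. Testing a candidate by symmetrization comes from [13, 16], a Fourier contrast from [4], and inversion by a geometric series from [3]. Our choice of the narrowest acceptable candidate parallels the minimum variance rule of [8] and the one-sided estimators of [10]. Corners of the support are used in discrete phase retrieval in [6, 11]. Obtaining a convex function from a zero set by averaging over imaginary directions is Ronkin's idea; see [18].

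Section 2 treats identifiability, Section 3 estimation, and Section 4 examples. Section 5 discusses limitations. The proofs are in Appendices A–D.

## 2. MODEL AND IDENTIFIABILITY

Throughout, $d\ge2$, and $\mathcal F$ is the set of all probability measures on $\mathbb R^d$ that are symmetric about the origin. We write $\phi_\nu$ for the characteristic function of a measure $\nu$, $\nu^-$ for its reflection, and $B_r$ for the closed ball of radius $r$ about the origin. For a compactly supported probability measure $P$, put

$$K_P=\operatorname{conv}(\operatorname{supp}P),\qquad h_P(x)=\max_{y\in K_P}x\cdot y,\qquad M_P(z)=\int e^{z\cdot y}P(dy),\quad z\in\mathbb C^d .$$

Suppose that $P*F=Q*F'$ with $F,F'\in\mathcal F$. Since $\phi_F$ and $\phi_{F'}$ are positive near the origin,

$$\phi_P(t)\overline{\phi_Q(t)}\ \text{ is real for all }t\text{ near }0. \tag{3}$$

Some restriction on $P$ is unavoidable, because a symmetric convolution factor can be moved between $P$ and $F$.

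**Definition 2.1.** A polytope $K\subset\mathbb R^d$, of any dimension, is *symmetry-free* if it cannot be written as $K'+S$ with $K'$ and $S$ compact and convex and $S=-S\ne\{0\}$.

A polytope of dimension at least two with no two parallel edges is symmetry-free (Appendix A). In particular, so is every simplex with at least three vertices. For polygons the converse holds, since two parallel sides give a segment as a summand [21, Section 3.2].

**Definition 2.2.** Let $Y\sim P$ and let $K_P$ be a polytope. A vertex $v$ is *regular* if there are numbers $a_r>0$, linearly independent vectors $e_1,\dots,e_k$ ($0\le k\le d$) and exponents $\alpha_1,\dots,\alpha_k>0$ such that

$$a_r^{-1}\Pr\{r(Y-v)\in\cdot\,\}\to\nu\quad\text{vaguely as }r\to\infty.$$

Here $\nu$ is the image of the measure $\prod_iu_i^{\alpha_i-1}du$ on $(0,\infty)^k$ under $u\mapsto\sum_iu_ie_i$, and $\nu=\delta_0$ if $k=0$. A regular vertex is *sharp* if all $\alpha_i<2$.

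An atom at a vertex makes it sharp. So does a density that is continuous and positive at a vertex where $\dim K_P$ edges meet. Let $\mathcal P$ be the set of all $P$ for which $K_P$ is a symmetry-free polytope and all vertices are regular.

**Theorem 2.3.** *Let $P\in\mathcal P$, let $Q$ be any compactly supported probability measure, and suppose that $P*F=Q*F'$ with $F,F'\in\mathcal F$. Then $K_Q\supseteq K_P$. Moreover, $(Q,F')=(P,F)$ in each of the following cases:*

*(a) $Q\in\mathcal P$;*

*(b) $K_Q=K_P$ and $P$ has at least one sharp vertex.*

By (a), model (2) is identifiable on $\mathcal P\times\mathcal F$, with the polytope, its dimension and its number of vertices all unknown. By (b), a member of $\mathcal P$ with a sharp vertex is the unique compactly supported solution with the smallest convex hull. The geometric condition cannot be weakened, even if the polytope is known and $|\phi_F|$ is known up to a bounded factor.

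**Theorem 2.4.** *Let $K$ be a polytope that is not symmetry-free, and let $F_0\in\mathcal F$. There are distinct finitely supported $P,Q$ with $K_P=K_Q=K$, and $F,F'\in\mathcal F$, such that $P*F=Q*F'$ and both $|\phi_F|$ and $|\phi_{F'}|$ lie between $|\phi_{F_0}|/3$ and $|\phi_{F_0}|$.*

Both theorems are proved in Appendix A.

## 3. ESTIMATION PROCEDURE

### 3.1 Minimum width estimator

Let $X_1,\dots,X_n$, $n\ge3$, be a sample from (2), with empirical characteristic function $\phi_n$. We assume that $K_P\subset B_R$ for a known $R$.

If $Y\sim P$ is independent of $X\sim G$, then $X-Y$ is symmetric. We measure how far this fails for a candidate $Q$, one scale at a time. Let $\gamma_L=N(0,L^2I)$ and $k_L(x)=\exp(-L^2|x|^2/2)$, and define

$$D_{n,L}(Q)=\int\{\operatorname{Im}(\phi_n\overline{\phi_Q})\}^2d\gamma_L,\qquad \kappa_{n,L}=\int|\phi_n|^2d\gamma_L=\frac1{n^2}\sum_{i,j}k_L(X_i-X_j).$$

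The first quantity is the V-statistic with kernel $\frac12E\{k_L(U_1-U_2)-k_L(U_1+U_2)\}$, where $U_i=x_i-Y_i$ and $Y_1,Y_2$ are independent with law $Q$. The E-distance criterion of [13] is a constant multiple of $\int_0^\infty D_{n,L}(Q)L^{-2}dL$. Keeping the scales separate lets the estimator adapt to $F$.

Let $\mathcal Q_n$ be the set of probability measures $Q$ on $B_R$ such that

$$nD_{n,L}(Q)\le9+2\sqrt{\kappa_{n,L}}\,\log n\qquad\text{for all }L\in\{1,2,4,\dots\},\ L\le n. \tag{4}$$

Let $w(Q)$ be the average of $h_Q$ over the unit sphere, which is half the mean width of $K_Q$. The *minimum width estimator* is

$$\hat P_n\in\arg\min_{Q\in\mathcal Q_n}w(Q), \tag{5}$$

with $\hat P_n=\delta_0$ if $\mathcal Q_n$ is empty. The minimum is attained because $\mathcal Q_n$ is weakly compact and $w$ is lower semicontinuous. Our bounds hold for all minimizers simultaneously.

### 3.2 Asymptotic properties

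The loss is $W_1(P,Q)=\sup\int\psi\,d(P-Q)$, the supremum being over 1-Lipschitz functions $\psi$.

**Theorem 3.1.** *If $P\in\mathcal P$ has a sharp vertex, $K_P\subset B_R$ and $F\in\mathcal F$, then $W_1(\hat P_n,P)$ and the Hausdorff distance between $K_{\hat P_n}$ and $K_P$ tend to zero in probability.*

The proof is in Appendix B.

For rates we require atoms at the vertices. The open normal cone at a vertex $v$ of a polytope $K$ is

$$N_v=\{x:x\cdot y<x\cdot v\text{ for all }y\in K\setminus\{v\}\}.$$

Let $\mathcal K$ be a family of symmetry-free polytopes in $B_R$ that is compact in the Hausdorff metric, and let $0<\eta<1$. Define $\mathcal P(\mathcal K,\eta)$ as the set of $P$ with $K_P\in\mathcal K$ such that, at every vertex $v$,

$$P\{v\}\ge\eta,\qquad P\{y:0<|y-v|<\eta\}\le\tfrac14P\{v\},\qquad \omega_v+B_\eta\subset N_v \tag{6}$$

for some unit vector $\omega_v$. Every $P$ on $B_R$ whose hull is a symmetry-free polytope with atoms at all vertices belongs to $\mathcal P(\{K_P\},\eta)$ for small $\eta$.

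**Theorem 3.2.** *There is $C=C(d,R,\mathcal K,\eta)$ such that, for every $P\in\mathcal P(\mathcal K,\eta)$, every probability measure $Q$ on $B_R$ and every $\Lambda\ge1$,*

$$W_1(P,Q)\le C\big[\Lambda^{-1}+\Delta_\Lambda+\{w(Q)-w(P)\}_+\big],\qquad \Delta_\Lambda^2=\int_{|t|\le\Lambda}\frac{\{\operatorname{Im}(\phi_P\overline{\phi_Q})\}^2}{(1+|t|)^2}\,dt. \tag{7}$$

The usual smoothing inequality has $|\phi_P-\phi_Q|$ in the numerator and no width term. The numerator in (7) vanishes as soon as the phases agree. The proof is in Appendix C.

**Theorem 3.3.** *Let $P\in\mathcal P(\mathcal K,\eta)$ and $F\in\mathcal F$. The following hold with probability at least $1-5/\log n$.*

*(i) If $a\in(0,1]$ is such that $\phi_F\ge1/2$ on $B_a$ (such an $a$ always exists), then*
$$W_1(\hat P_n,P)\le C\,\frac{\log\log n}{\log n}.$$

*(ii) If $A^{-1}(1+|t|)^{-\beta}\le\phi_F(t)\le A(1+|t|)^{-\beta}$ for all $t$, where $\beta>0$, then*
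$$W_1(\hat P_n,P)\le Cn^{-1/(2\beta+d)}.$$

*The constant depends only on $d,R,\mathcal K,\eta$, and on $a$ in (i) or $(A,\beta)$ in (ii).*

**Theorem 3.4.** *Let $K\subset B_R$ be a symmetry-free polytope with nonempty interior, and let $\eta$ be small enough, depending on $K$. Take either $F=N(0,I)$ and $r_n=\log\log n/\log n$, or $\phi_F(t)=(1+|t|^2)^{-\beta/2}$ and $r_n=n^{-1/(2\beta+d)}$. There is $c>0$ such that, for large $n$, every estimator $\tilde P_n$, including those that use $F$ and $K$, satisfies*

$$\sup_{P\in\mathcal P(\{K\},\eta)}\Pr\{W_1(\tilde P_n,P)\ge cr_n\}\ge1/8.$$

These two theorems are proved in Appendix D.

## 4. EXAMPLES

### 4.1 Finite mixtures and admixtures

Let $m\ge3$, and let $\mu_1,\dots,\mu_m$ be distinct points such that no two of the differences $\mu_i-\mu_j$, $i<j$, are parallel. Almost every configuration has this property, and its convex hull is then symmetry-free. Among such configurations, model (1) determines $m$, the locations, the weights and $F$. All positive weights are allowed, including equal ones. Any other representation of the form (1) has a strictly larger convex hull.

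More generally, let the latent location be $Y=\sum_j\pi_j\mu_j$, where $\pi$ is a random probability vector. If each pure type has positive probability, Theorem 3.3 applies whatever the law of the admixed individuals. With bivariate Laplace noise of unknown nonsingular covariance, for instance, the rate is $n^{-1/6}$.

If instead $\pi$ is Dirichlet and the $\mu_j$ are affinely independent, then $P\in\mathcal P$. The exponents at $\mu_j$ are the Dirichlet parameters other than the $j$th. Hence Theorem 3.1 applies when at most one parameter is $2$ or more.

### 4.2 The need for a vertex condition

Let $K$ be a triangle in the plane, and let $\ell_1,\ell_2,\ell_3$ be the distances to the lines containing its sides. Let $P$ have density $p\propto e^{-V}$ on $K$, where $V=\sum_i1/\ell_i$. Near the boundary, $|\nabla V|^2$ has order $(\min_i\ell_i)^{-4}$, while the Laplacian $\nabla^2V$ has order $(\min_i\ell_i)^{-3}$. So $\nabla^2p/p$ is bounded below, and $q=(1+\epsilon\nabla^2)p$ is a different density with the same support when $\epsilon>0$ is small.

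Take $f_2(x)\propto\exp(-\sqrt{1+|x|^2})$ and $f_1=(1+\epsilon\nabla^2)f_2$. For small $\epsilon$ both are symmetric densities, and $p*f_1=q*f_2$. Thus some condition at the vertices is needed.

## 5. DISCUSSION

For mixing distributions with atoms at the vertices, the results give a dichotomy. If the polytope has a symmetric summand, the class is not identifiable. Otherwise it can be estimated at the rates of Theorem 3.3, which knowledge of $F$ would not improve in the cases of Theorem 3.4. The two-component model of [13] lies outside $\mathcal P$, since a segment is symmetric. It is identified there by fixing $m=2$ and excluding equal weights.

Without atoms at the vertices we have proved identifiability and, given a sharp vertex, consistency, but no rate. The constant in (7) comes from a compactness argument and is not explicit. For a fixed candidate hull the constraints (4) are convex in $Q$, but we give no efficient algorithm for (5) and have not studied it numerically. Hulls with curved boundary are not covered.

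## APPENDIX A. IDENTIFIABILITY PROOF

For a polytope $K$, let $\Omega=\bigcup_vN_v$. This is an open set whose complement is Lebesgue null. Let $\mathcal E(K)$ be the set of entire functions $f$ of exponential type on $\mathbb C^d$ with the following property: for each compact $A\subset\Omega+i\mathbb R^d$, $f$ has no zero in $rA$ for all large $r$.

**Lemma A.1.** *If $K$ is symmetry-free and both $f$ and $g(-\,\cdot)$ belong to $\mathcal E(K)$, then the set $\{f=g=0\}$ is empty or has complex codimension at least two.*

*Proof.* We use the following standard facts [9, Chapters I and III]. An analytic hypersurface defines a closed positive $(1,1)$-current. Sequences of such currents with bounded mass have weakly convergent subsequences. On a ball, every closed positive $(1,1)$-current is $i\partial\bar\partial u$ for a plurisubharmonic $u$, and $\nabla u$ is locally integrable.

Suppose that $\{f=g=0\}$ contains a hypersurface $Z$, and let $\sigma(r)$ be the $(2d-2)$-dimensional volume of $Z\cap\{|z|\le r\}$. Jensen's formula for $f$ gives $\sigma(r)=O(r^{2d-1})$. Hence there are $r_k\to\infty$ with $0<\sigma(4r_k)\le4^{2d}\sigma(r_k)$.

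Normalize the current of integration over $Z/r_k$ to have mass one on the closed unit ball. A subsequence converges on $\{|z|<4\}$ to a current $i\partial\bar\partial u$ with positive mass on that closed ball. By the definition of $\mathcal E(K)$, the limit vanishes where $\operatorname{Re}z\in\Omega\cup(-\Omega)$.

Write $z=x+iy$, restrict to $|x|,|y|<2$, and put $4\partial_j\bar\partial_ku=A_{jk}+iB_{jk}$, so that

$$A_{jk}=u_{x_jx_k}+u_{y_jy_k},\qquad B_{jk}=u_{x_jy_k}-u_{y_jx_k}.$$

For a test function $\psi(y)$,

$$\int B_{jk}\psi\,dy=-\int(u_{x_j}\psi_{y_k}-u_{x_k}\psi_{y_j})\,dy .$$

The right side is a locally integrable function of $x$. It vanishes on $\Omega$, which has full measure, so it is zero. Therefore $B=0$. Taking real parts in $\partial_l\partial_j\bar\partial_ku=\partial_j\partial_l\bar\partial_ku$ now gives

$$\partial_{x_l}A_{jk}=\partial_{x_j}A_{lk}.$$

Choose $\psi\ge0$ positive on $\{|y|\le1\}$, and set $H=\int A\psi\,dy$. This is a nonzero, symmetric, positive semidefinite matrix of measures on $\{|x|<2\}$, and it satisfies the same differential relations. By the Poincaré lemma, applied twice, $H$ is the Hessian of a convex function $h_0$. This function is affine on each cone $\pm N_v$, but not on the whole ball.

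The function $h(x)=h_0(x)+h_0(-x)-2h_0(0)$ is convex, even and not identically zero. By continuity at $0$ it is linear on each $N_v$. Its homogeneous extension is therefore the support function of a polytope $S=-S\ne\{0\}$.

Let $h_K$ be the support function of $K$. Across the common wall of two adjacent cones $N_v$ and $N_{v'}$, the gradient of $h_K$ jumps by $v-v'$, and that of $h$ jumps by a multiple of $v-v'$. For small $\epsilon>0$, the function $h_K-\epsilon h$ is thus convex across every wall. It is then convex on generic lines, and so convex by continuity. Hence it is the support function of some $K'$, and $K=K'+\epsilon S$. This is a contradiction. □

**Lemma A.2.** *If $v$ is a regular vertex, then $\Pr\{|Y-v|\le\epsilon\}\ge c\epsilon^p$ for some $c,p>0$ and all $\epsilon\le1$, and*

$$a_r^{-1}e^{-rz\cdot v}M_P(rz)\to\prod_{i=1}^k\Gamma(\alpha_i)(-z\cdot e_i)^{-\alpha_i} \tag{8}$$

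*locally uniformly on $N_v+i\mathbb R^d$. In particular, $M_P\in\mathcal E(K_P)$ for $P\in\mathcal P$.*

*Proof.* Put $b(\epsilon)=\Pr\{|Y-v|\le\epsilon\}$. The measure $\nu$ is homogeneous and does not charge spheres about the origin. So $b(s/r)/a_r\to s^{\sum\alpha_i}\nu(B_1)$ for $s>0$, and $b(2\epsilon)/b(\epsilon)$ is bounded. It follows that $b(s\epsilon)\le Cs^pb(\epsilon)$ for all $s\ge1$ and $\epsilon>0$, which gives the first claim.

For $x$ in a compact subset of $N_v$, we have $x\cdot(y-v)\le-c|y-v|$ on $K_P$. This exponential decay, together with the polynomial bound on $b$, turns vague convergence into locally uniform convergence of Laplace transforms. The $e_i$ lie in the cone generated by $K_P-v$, so $\operatorname{Re}z\cdot e_i<0$. The Laplace transform of $\nu$ is then the right side of (8), which has no zeros. □

*Proof of Theorem 2.3.* The conclusions about $Q$ will use only (3). By analytic continuation, (3) gives $M_Q(z)M_P(-z)=M_Q(-z)M_P(z)$. Hence

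$$T(z)=\frac{M_Q(z)}{M_P(z)}=\frac{M_Q(-z)}{M_P(-z)}$$

is holomorphic off the common zeros of the two denominators. By Lemmas A.1 and A.2 these have codimension at least two. By Riemann's second extension theorem, $T$ is entire. It is even and positive on $\mathbb R^d$, and $T(0)=1$.

We use Krein's theorem [19, Chapter 6]: if an entire function $\tau$ of one variable is a quotient of bounded holomorphic functions in each half-plane $\pm\operatorname{Re}\zeta>0$, then its exponential type is finite and equals the larger of the two numbers $\limsup_{r\to\infty}r^{-1}\log|\tau(\pm r)|$. For $\tau(\zeta)=T(\zeta x)$ with $x\in\mathbb R^d$, both numbers are $h_Q(x)-h_P(x)$. The type of a nonzero entire function is nonnegative, so $K_Q\supseteq K_P$.

In case (a) the roles of $P$ and $Q$ can be exchanged. So $K_Q=K_P$ in both cases, and $\tau$ has type zero. For $x\in N_v$ and $r\ge1$, Lemma A.2 gives

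$$0<T(\pm rx)\le e^{rx\cdot v}/M_P(rx)\le C_xr^p.$$

An entire function of type zero that is $O(|r|^p)$ on the real line is a polynomial of degree at most $p$ [2, Section 6.2]. Thus the homogeneous terms of $T$ of degree greater than $p$ vanish on the open set $N_v$, and $T$ is a polynomial.

In case (a), $1/T$ is also entire, so $T=1$.

In case (b), let $v$ be sharp and let $T_*$ be the leading homogeneous part of $T$. Fix $x\in N_v$ and put $z=x+iy$. Letting $r\to\infty$ in $|M_Q(rz)|\le M_Q(rx)$ and using (8), we get

$$|T_*(x+iy)|\le C_x\prod_{i=1}^k|(x+iy)\cdot e_i|^{\alpha_i},\qquad y\in\mathbb R^d.$$

Complete the $e_i$ to a basis. Since all $\alpha_i<2$, the polynomial $T_*$ has degree at most one in each coordinate $z\cdot e_i$. It is also nonnegative on $\mathbb R^d$, so it is constant. Again $T=1$.

Thus $Q=P$. Finally, $\phi_F=\phi_{F'}$ on the dense set where $\phi_P\ne0$, so $F=F'$. □

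*Proof of Theorem 2.4.* Write $K=K'+S$. Summands of a polytope are polytopes [21]. Let $P_0$ and $U$ be uniform on the vertices of $K'$ and $S$, respectively, and put $U_p=(1-p)\delta_0+pU$. Take

$$P=P_0*U_{1/3},\quad Q=P_0*U_{1/4},\quad F=F_0*U_{1/4},\quad F'=F_0*U_{1/3}.$$

Then $P*F=Q*F'$, the covariance matrices of $P$ and $Q$ differ, and $1-2p\le\phi_{U_p}\le1$. □

It remains to check the claim about parallel edges. Let $K=K'+S$ with $S=-S\neq\{0\}$ and $\dim K\ge2$, and let $e$ be an edge of $S$. Choose $x$ exposing $e$ such that the only differences of vertices of $K$ orthogonal to $x$ are those parallel to $e$. The faces of $K$ exposed by $x$ and $-x$ contain translates of $e$, so they are edges parallel to $e$. They are distinct because $y\mapsto x\cdot y$ is not constant on $K$.

## APPENDIX B. CONSISTENCY PROOF

Put $\ell=\log n$ and $\kappa_L=\int|\phi_G|^2d\gamma_L$.

**Lemma B.1.** *For any $P$ on $B_R$ and any $F\in\mathcal F$, the following hold with probability at least $1-5/\ell$. First, $P\in\mathcal Q_n$, so that $w(\hat P_n)\le w(P)$. Second, for every $Q\in\mathcal Q_n$ and every $L$ in (4),*

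$$\int\phi_F^2\{\operatorname{Im}(\phi_P\overline{\phi_Q})\}^2d\gamma_L\le C(1+\ell\sqrt{\kappa_L})/n, \tag{9}$$

*where $C$ is an absolute constant.*

*Proof.* Regard $L^2(\gamma_L)$ as a real Hilbert space. Put $\xi_j(t)=e^{it\cdot X_j}-\phi_G(t)$ and $V_L=\|\phi_n-\phi_G\|^2$. Then

$$nV_L\le4+n^{-1}\sum_{i\ne j}\langle\xi_i,\xi_j\rangle.$$

The variable $\langle\xi_1,\xi_2\rangle$ is the second Hoeffding projection of $k_L(X_1-X_2)$. Its second moment is therefore at most $Ek_L(X_1-X_2)^2\le Ek_L(X_1-X_2)=\kappa_L$. So the last term in the display has mean zero and variance at most $2\kappa_L$. By Chebyshev's inequality, $nV_L\le4+\ell\sqrt{\kappa_L}$ for all $L$ in (4), except with probability at most $2(1+\log_2n)/\ell^2\le5/\ell$.

We have $|\sqrt{\kappa_{n,L}}-\sqrt{\kappa_L}|\le\sqrt{V_L}$ and $\ell\sqrt{V_L}\le nV_L/2+\ell^2/(2n)$. Since $\ell^2\le n$, on the above event $nV_L\le9+2\ell\sqrt{\kappa_{n,L}}$. As $\phi_G\overline{\phi_P}$ is real, $D_{n,L}(P)\le V_L$, and so $P\in\mathcal Q_n$.

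The left side of (9) is at most $2D_{n,L}(Q)+2V_L$. Also $\ell\sqrt{\kappa_{n,L}}\le\ell\sqrt{\kappa_L}+\ell\sqrt{(4+\ell)/n}$, and the last term is bounded. This gives (9). □

*Proof of Theorem 3.1.* By Lemma B.1, it suffices to prove convergence for every deterministic sequence $Q_n$ on $B_R$ that satisfies $w(Q_n)\le w(P)$ and (9) with $L=1$. Pass to a subsequence along which $Q_n\to Q$ weakly and $K_{Q_n}\to K_*$ in the Hausdorff metric.

Then $Q$ satisfies (3), so $K_P\subseteq K_Q\subseteq K_*$ by the proof of Theorem 2.3. The mean width of $K_*$ is at most that of $K_P$, so the three sets coincide. Case (b) of the same proof gives $Q=P$. On $B_R$, weak convergence is equivalent to convergence in $W_1$. □

## APPENDIX C. SMOOTHING INEQUALITY PROOF

We first give a quantitative form of the extension argument that made $T$ entire.

**Lemma C.1.** *Let $\mathcal C$ be a family of pairs $(f,g)$ of nonzero entire functions that is compact under locally uniform convergence. Suppose that the common zero set of each pair is empty or has codimension at least two. Then there are $\rho\in(0,1/2)$ and $C$ with the following property. For all $(f,g)\in\mathcal C$ and all entire $\tilde f,\tilde g$, some holomorphic function $T$ on $\{|z|<\rho\}$ satisfies, on that ball,*

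$$|\tilde f-fT|+|\tilde g-gT|\le C\sup_{|z|\le1}|J|,\qquad J=\tilde fg-\tilde gf.$$

*Proof.* By compactness it suffices to treat a neighbourhood of one pair $(f_0,g_0)$. Choose linear coordinates $z=(z',\zeta)$ with $f_0(0,\cdot)\not\equiv0$. Take a small $\epsilon>0$ and a small ball $U$ about $z'=0$ such that $f_0\ne0$ on $\overline U\times\{\epsilon\le|\zeta|\le3\epsilon\}$.

Let $r(z')$ be the product of the values of $g_0(z',\cdot)$ at the zeros of $f_0(z',\cdot)$ in $\{|\zeta|<\epsilon\}$, counted with multiplicity. This function is holomorphic on $U$. It is not identically zero, since otherwise the common zero set would project onto $U$. So, in suitable linear coordinates, there is a closed polydisc $D\subset U$ centred at $0$ such that $r\ne0$ on its distinguished boundary $\partial_0D$. Indeed, choose a circle on which $r\ne0$ in one complex line through $0$, and take the other radii small.

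For $(f,g)$ near $(f_0,g_0)$, define

$$T(z',\zeta)=\frac1{2\pi i}\oint_{|\tau|=3\epsilon}\frac{\tilde f}{f}(z',\tau)\frac{d\tau}{\tau-\zeta}.$$

For $|\zeta|=2\epsilon$, Cauchy's formula on the annulus gives

$$\Big(\frac{\tilde f}f-T\Big)(z',\zeta)=-\frac1{2\pi i}\oint_{|\tau|=\epsilon}\frac{\tilde f}f(z',\tau)\frac{d\tau}{\tau-\zeta}. \tag{10}$$

Fix $z_0'\in\partial_0D$. Surround the zeros of $f_0(z_0',\cdot)$ by disjoint closed discs in $\{|\tau|<\epsilon\}$ that contain no zero of $g_0(z_0',\cdot)$. Let $z'$ be near $z_0'$ and $(f,g)$ near $(f_0,g_0)$. The discs then contain all zeros of $f(z',\cdot)$ in $\{|\tau|\le\epsilon\}$ and no zero of $g(z',\cdot)$, and $|fg|\ge c$ on their boundaries.

Move the contour in (10) to these boundaries. There we may replace $\tilde f/f$ by $\tilde f/f-\tilde g/g=J/(fg)$, because $\tilde g/g$ is holomorphic in the discs. Covering $\partial_0D$ by finitely many neighbourhoods, we obtain $|\tilde f/f-T|\le C\sup|J|$ on $\partial_0D\times\{|\zeta|=2\epsilon\}$.

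The same bound follows there for $\tilde f-fT$ and for $\tilde g-gT=g(\tilde f/f-T)-J/f$. The maximum principle extends it to $D\times\{|\zeta|\le2\epsilon\}$. □

**Lemma C.2.** *For each $s>0$, Lemma C.1 applies to the closure of the family of pairs*

$$\big(M_P(z_0+\cdot),\,M_P(-z_0-\cdot)\big),\qquad P\in\mathcal P(\mathcal K,\eta),\quad|\operatorname{Re}z_0|\le s.$$

*Proof.* The functions are bounded by $e^{R(s+|z|)}$, so the closure is compact. Its members are translates of limits $(f,g)$ of pairs formed from some $P_j$ and $z_0=it_j$. It suffices to check the hypotheses for these limits.

By (6), distinct vertices of $K_{P_j}$ are at least $\eta$ apart. Along a subsequence the vertices converge to distinct points, and $K_{P_j}\to K\in\mathcal K$. Let $v$ be a vertex of $K$ and let $A\subset N_v$ be compact. There are vertices $v_j\to v$ and $c>0$ such that $x\cdot(y-v_j)\le-c|y-v_j|$ for all $x\in A$, $y\in K_{P_j}$ and large $j$. By (6),

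$$|M_{P_j}(rx+it)|\ge e^{rx\cdot v_j}\big(3\eta/4-e^{-rc\eta}\big),\qquad x\in A,\ t\in\mathbb R^d,\ r>0.$$

Hence $f$ and $g(-\,\cdot)$ belong to $\mathcal E(K)$, and Lemma A.1 applies. □

*Proof of Theorem 3.2.* Constants depend only on $d,R,\mathcal K,\eta$. Put $\delta=\Lambda^{-1}+\Delta_\Lambda$ and

$$f=M_P,\quad g=M_P(-\,\cdot),\quad\tilde f=M_Q,\quad\tilde g=M_Q(-\,\cdot),\quad J=\tilde fg-\tilde gf.$$

Then $J$ is the Laplace transform of $Q*P^--Q^-*P$, a signed measure on $B_{2R}$, and $|J(it)|=2|\operatorname{Im}(\phi_P\overline{\phi_Q})(t)|$.

*Step 1: dividing $Q$ by $P$ from a vertex.* Fix a vertex $v$. Put $\omega=\omega_v$, $\lambda=P\{v\}$ and $s=\eta^{-2}\log(4/\eta)$. Write $P=\lambda\delta_v*(\delta_0+\nu)$ with $\nu\ge0$. By (6), $\omega\cdot u\le-\eta|u|$ on the support of $\nu$, and

$$\int e^{s\omega\cdot u}\nu(du)\le\tfrac14+\eta^{-1}e^{-s\eta^2}=\tfrac12.$$

Therefore $|f|\ge c$ on $s\omega+i\mathbb R^d$, and $|g|\ge c$ on $-s\omega+i\mathbb R^d$. The series

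$$T_v=\lambda^{-1}Q*\delta_{-v}*\sum_{k\ge0}(-\nu)^{*k}$$

defines a locally finite signed measure with $\int e^{s\omega\cdot u}d|T_v|\le C$ and $T_v*P=Q$. Its Laplace transform is $\tilde f/f$ on $s\omega+i\mathbb R^d$. That of $T_v^-$ is $\tilde g/g$ on $-s\omega+i\mathbb R^d$. The series also shows that

$$x\cdot u\le h_Q(x)-h_P(x)\qquad\text{for }u\in\operatorname{supp}T_v,\ x\in\overline{N_v}. \tag{11}$$

*Step 2: the quotient is almost symmetric.* We claim that

$$\Big|\int\psi\,d(T_v-T_v^-)\Big|\le C\delta\qquad\text{for all 1-Lipschitz }\psi\text{ supported in }B_{3R}. \tag{12}$$

First take $\xi\in C_c^\infty(\mathbb R^d)$, and put $\Xi(z)=\int\xi(u)e^{-z\cdot u}du$. Fourier inversion gives

$$(2\pi)^d\int\xi\,d(T_v-T_v^-)=\int\frac{\tilde f\,\Xi}{f}(s\omega+iy)\,dy-\int\frac{\tilde g\,\Xi}{g}(-s\omega+iy)\,dy. \tag{13}$$

Write $y=y'+\tau\omega$ with $y'\perp\omega$. Fix $y'$, and regard all functions as functions of $\zeta$ through $z=iy'+\zeta\omega$. The two integrals over $\tau$ then run along the sides of the strip $|\operatorname{Re}\zeta|\le s$.

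As $P$, $v$ and $t$ vary, the functions $\zeta\mapsto M_P(it+\zeta\omega)$ form a locally bounded family that is bounded away from zero at $\zeta=s$. By Hurwitz's theorem, $f$ has a bounded number of zeros in each unit disc centred in the strip. Also $|f|$ is bounded below at all points of the strip that are at least a fixed distance from the zeros. Both bounds are uniform.

Let $\rho$ be given by Lemmas C.1 and C.2. We can now cut the strip horizontally, and each piece vertically, into rectangles with sides between $\rho/8$ and $\rho/2$, so that $|f|\ge c$ on all cuts.

Let $\Theta=\tilde f/f$ on the cuts and on the right side of the strip, and let $\Theta=\tilde g/g$ on the left side. Add the integrals of $\Theta\,\Xi\,d\zeta$ around all rectangles. The cuts cancel and $\Xi$ decays rapidly, so the sum is $i$ times the difference of the two integrals over $\tau$.

For an entire function $H$, write $H^*(y)=\sup\{|H(z)|:|z-iy|\le s+2\}$. Apply Lemma C.1 at the centre of a rectangle. It gives a holomorphic $T$ with $|\Theta-T|\le CJ^*(y'+\tau\omega)$ on the boundary, for every $\tau$ in the vertical range of the rectangle. By Cauchy's theorem, $\oint T\,\Xi\,d\zeta=0$. Summing over the rectangles and integrating over $y'$, we obtain from (13)

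$$\Big|\int\xi\,d(T_v-T_v^-)\Big|\le C\int J^*(y)\,\Xi^*(y)\,dy. \tag{14}$$

Now let $\psi$ be as in (12). Fix $\chi\in C_c^\infty$ equal to one on $B_{3R}$, and a Schwartz function $j$ of integral one whose Fourier transform is supported in $B_{1/2}$. Take $\xi=\chi\cdot(\psi*j_\Lambda)$, where $j_\Lambda=\Lambda^dj(\Lambda\,\cdot)$. Then $\|\xi-\psi\|_\infty\le C/\Lambda$. Since $|T_v|$ is uniformly bounded on bounded sets, replacing $\psi$ by $\xi$ in (12) costs at most $C/\Lambda$.

Let $X(z)=\int\chi(u)e^{z\cdot u}du$ and $p=2d+2$. Then $|X(z)|\le C(1+|\operatorname{Im}z|)^{-p}$ for $|\operatorname{Re}z|\le s+2$. With $\hat\psi(t)=\int\psi(u)e^{-it\cdot u}du$, we have

$$J(z)=(2\pi)^{-d}\!\int J(it')X(z-it')\,dt',\qquad\Xi(z)=(2\pi)^{-d}\!\int\hat\psi(t)\hat j(t/\Lambda)X(it-z)\,dt.$$

So the right side of (14) is at most

$$C\int_{|t|\le\Lambda/2}\int\frac{|\hat\psi(t)|\,|J(it')|}{(1+|t-t'|)^{p}}\,dt'\,dt.$$

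By Plancherel's theorem, $\|(1+|t|)\hat\psi\|_2\le C$. For $|t'|\le\Lambda$, use $1+|t'|\le(1+|t|)(1+|t-t'|)$ with the Cauchy–Schwarz and Young inequalities. This part is at most $C\Delta_\Lambda$. For $|t'|>\Lambda$, use $|J(it')|\le2$ and $|t-t'|\ge\Lambda/2$. This part is at most $C\Lambda^{d/2}\Lambda^{d-p}\le C/\Lambda$. Thus (12) holds.

*Step 3: $K_Q$ almost contains $K_P$.* Fix a Lipschitz function $\chi_0$ equal to one on $B_R$ and supported in $B_{2R}$. Let $x$ be a unit vector with $\epsilon=h_P(x)-h_Q(x)>0$, and choose $v$ with $x\in\overline{N_v}$. Put

$$\psi(u)=\int\chi_0(u+y)P(dy),\qquad\theta(u)=\min\{1,(-x\cdot u)_+/\epsilon\}.$$

By (11), $\theta=1$ on $\operatorname{supp}T_v$ and $\theta=0$ on $\operatorname{supp}T_v^-$. Since $\epsilon\le2R$, the product $\psi\theta$ is $(C/\epsilon)$-Lipschitz. By (12),

$$1=\int\chi_0\,dQ=\int\psi\,dT_v=\int\psi\theta\,d(T_v-T_v^-)\le C\delta/\epsilon.$$

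Hence $h_Q-h_P\ge-C\delta$ on the unit sphere.

*Step 4: the quotient is almost carried by a pointed cone.* Put $\delta'=\delta+\{w(Q)-w(P)\}_+$. By Step 3, the spherical average of $|h_Q-h_P|$ is at most $C\delta'$.

Fix a vertex $v$ and put $\omega=\omega_v$. The function $h_Q-h_P$ is convex on $\omega+B_\eta$, because $h_P$ is linear there. At a point $x\in\omega+B_{\eta/2}$ it is at most its average over $x+B_{\eta/2}$, and so at most $C\delta'$. Taking $x=\omega+\eta u/(2|u|)$ in (11) gives $\omega\cdot u+\eta|u|/2\le C\delta'$. Consequently, for some constant $C_1$,

$$\omega\cdot u\le-\eta|u|/4\qquad\text{for }u\in\operatorname{supp}T_v,\ |u|\ge C_1\delta'. \tag{15}$$

*Step 5: conclusion.* Let $\varphi$ be 1-Lipschitz with $\int\varphi\,dP=0$. Now put

$$\psi(u)=\int(\chi_0\varphi)(u+y)P(dy),\qquad\theta(u)=\min\Big\{1,\frac{4(-\omega\cdot u)_+}{\eta|u|}\Big\},\quad\theta(0)=0.$$

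The function $\psi$ is $C$-Lipschitz, is supported in $B_{3R}$, and vanishes at $0$. Since $|\nabla\theta(u)|\le C/|u|$, the product $\psi\theta$ is also $C$-Lipschitz.

At the points in (15) we have $\theta(u)=1$ and $\theta(-u)=0$. At all other points of $\operatorname{supp}T_v$ we have $|\psi(\pm u)|\le C\delta'$. Therefore

$$\Big|\int\varphi\,dQ\Big|=\Big|\int\psi\,dT_v\Big|\le\Big|\int\psi\theta\,d(T_v-T_v^-)\Big|+C\delta'\,|T_v|(B_{3R})\le C\delta'.$$

Taking the supremum over $\varphi$ proves (7). □

## APPENDIX D. CONVERGENCE RATE PROOFS

*Proof of Theorem 3.3.* Work on the event of Lemma B.1, and apply (7) with $Q=\hat P_n$. The width term vanishes. We may assume that $n$ is large, since $W_1\le2R$.

(i) We use polynomial extrapolation, as in [12, 17]. With $J$ as in Appendix C, (9) at $L=1$ gives $\int_{B_a}|J(it)|^2dt\le C\ell/n$. The function $t\mapsto J(it)$ is $4R$-Lipschitz, so $\sup_{B_a}|J(it)|\le Cn^{-b}$ with $b=1/(d+3)$.

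Put $k=\lfloor(b/2)\log n/\log\log n\rfloor$ and $\Lambda=k/(8eR)$. The Taylor polynomial $q$ of $J(it)$ of degree $k-1$ satisfies

$$|J(it)-q(t)|\le2(2R|t|)^k/k!\le2\cdot4^{-k}(|t|/\Lambda)^k.$$

Chebyshev's bound on the growth of a polynomial, applied on lines through $0$, gives $\sup_{B_\Lambda}|q|\le(2\Lambda/a)^k\sup_{B_a}|q|$. Since $(2\Lambda/a)^k\le n^{b/2}$ for large $n$,

$$\sup_{B_\Lambda}|J(it)|\le Cn^{-b/2}+4\cdot2^{-k}.$$

Hence $\Delta_\Lambda\le C/\Lambda$, which proves (i).

(ii) Put $b=\min(\beta,1/2)$. Since $2b<d$, we have $\kappa_L\le C\int|t|^{-2b}d\gamma_L\le CL^{-2b}$. On $B_L$, the density of $\gamma_L$ is at least $cL^{-d}$ and $\phi_F^2\ge cL^{-2\beta}$. So (9) gives

$$\int_{B_L}\{\operatorname{Im}(\phi_P\overline{\phi_Q})\}^2dt\le Cn^{-1}L^{2\beta+d}(1+\ell L^{-b}).$$

Let $\Lambda$ be the largest power of two not exceeding $n^{1/(2\beta+d)}$. Summing over dyadic shells, and using $2\beta+d-2-b>0$, we get

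$$\Delta_\Lambda^2\le Cn^{-1}\Lambda^{2\beta+d-2}(1+\ell\Lambda^{-b})\le C\Lambda^{-2}.$$

This proves (ii). □

*Proof of Theorem 3.4.* Let $P_0$ be uniform on the vertices of $K$, and let $B$ be a closed ball of radius $\rho$ in the interior of $K$. For small $\eta$, the class $\mathcal P(\{K\},\eta)$ contains $(P_0+P')/2$ for every probability measure $P'$ on $B$. Translate so that $B$ is centred at $0$. We use the two-point method and Assouad's lemma [22, Chapter 2].

*Normal component.* We match moments, as in [23]. Inscribe a regular $2k$-gon in a great circle of $B$. Let $P'$ and $P''$ be uniform on its even and odd vertices. Their moments of degree less than $k$ agree, and $W_1(P',P'')\ge c/k$.

Put $\nu=P'-P''$. The Cauchy–Schwarz inequality, with the standard normal density as weight, gives

$$\|\nu*F\|_1^2\le\iint e^{y\cdot y'}\nu(dy)\nu(dy')\le4\sum_{j\ge k}\rho^{2j}/j!.$$

For $k=\lceil4\log n/\log\log n\rceil$, the right side is $o(n^{-2})$. The total variation distance between the two laws of the sample then tends to zero, and the two-point method gives the claim.

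*Generalized Laplace component.* Here $F$ is a gamma scale mixture of normal laws. Its density $f$ is positive, radially decreasing and smooth off the origin, and each of its derivatives is integrable over $\{|x|\ge1\}$.

Take an integer $p\ge\beta$ and a nonzero smooth function $\psi_0$ supported in the open unit ball. Scale it so that $\psi=(\nabla^2)^p\psi_0$ satisfies $|\psi|\le1/(2\operatorname{vol}B)$. Place $m\asymp h^{-d}$ disjoint balls of radius $h$ in $B$, with centres $x_j$, and put $\psi_j=\psi((\cdot-x_j)/h)$. For $\sigma\in\{\pm1\}^m$, let $P_\sigma=(P_0+P'_\sigma)/2$, where $P'_\sigma$ has density $1/\operatorname{vol}B+\sum_j\sigma_j\psi_j$ on $B$.

Testing against $h\sum_j(\sigma_j-\sigma_j')\psi_j$, whose Lipschitz constant is bounded, gives

$$W_1(P_\sigma,P_{\sigma'})\ge ch^{d+1}\,\#\{j:\sigma_j\ne\sigma'_j\}. \tag{16}$$

Changing $\sigma_j$ changes the density of an observation by $\pm\psi_j*f$. On $B+B_1$ all these densities are bounded below, and Plancherel's theorem gives

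$$\|\psi_j*f\|_2^2\le Ch^{d+2\beta}\int|\hat\psi(t)|^2|t|^{-2\beta}dt\le Ch^{d+2\beta}.$$

Outside $B+B_1$, moving $(\nabla^2)^p$ onto $f$ bounds the $L^1$ norm of $\psi_j*f$ by $Ch^{d+2p}$. So the squared Hellinger distance between neighbouring observation laws is at most $Ch^{d+2\beta}$.

Take $h=cn^{-1/(2\beta+d)}$ with $c$ small. Given $\tilde P_n$, let $P_{\hat\sigma}$ be the member of the family nearest to it in $W_1$. By Assouad's lemma, for some $\sigma$ the expected number of wrong signs in $\hat\sigma$ is at least $m/4$. There are then at least $m/8$ wrong signs with probability at least $1/8$. On that event, (16) gives $W_1(\tilde P_n,P_\sigma)\ge W_1(P_{\hat\sigma},P_\sigma)/2\ge c'h$. □
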